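# Analysis versus synthesis between ℓ¹ and ℓ²

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad, Milanfar and Rubinstein showed that every $\ell^p$ analysis prior can be rewritten as an $\ell^p$ synthesis prior when $p=1$ or $p=2$. We show that for each $p$ in between this fails by a power of the dimension $N$, even for dictionaries of unlimited size. For fixed $1<p<2$ we determine, up to constants depending on $p$, how closely a synthesis norm can approximate the analysis norm of a weighted identity-Hadamard operator. With equal weights the best distortion is of order $N^{(2-p)/(4p)}$, and with a suitable weight it is of order $N^{(2-p)/(3p)}$. We prove that the second rate is the largest possible among priors invariant under dyadic translations and Walsh modulations, and that the first is the largest possible among priors invariant under sign changes. The main tool is a moment inequality for random Dirac combs.

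## 1. Introduction

In an inverse problem, a signal $x\in\mathbb R^N$ is to be estimated from data $s=\mathbf T\{x\}+\text{noise}$, where $\mathbf T$ is known. For white Gaussian noise and a Gibbs prior, the maximum *a posteriori* (MAP) estimate minimizes
$$\|s-\mathbf T\{x\}\|_2^2+\lambda R(x)^p ,$$
where the norm $R$ describes the prior. This paper concerns the two standard ways of building $R$ from an $\ell^p$ norm.

### 1.1. The two priors

MAP-analysis uses an operator $\boldsymbol\Omega$ of full column rank, and MAP-synthesis uses a dictionary $\mathbf D$ of full row rank, whose columns are called atoms. The corresponding norms are
$$f_{\boldsymbol\Omega}(x)=\|\boldsymbol\Omega x\|_p,\qquad g_{\mathbf D}(x)=\min\{\|\gamma\|_p:\mathbf D\gamma=x\}.$$
Following Elad, Milanfar and Rubinstein [1], we compare the methods through their unit balls. Define the *gap* of an analysis operator by
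$$\kappa_p(\boldsymbol\Omega)=\inf\{K:\ f_{\boldsymbol\Omega}\le g_{\mathbf D}\le Kf_{\boldsymbol\Omega}\ \text{ for some }\mathbf D\}.$$
The dictionary may have any finite number of atoms, of any lengths. In particular, retuning $\lambda$ cannot reduce the gap.

Theorem 3 of [1] gives $\kappa_2=1$, with the pseudo-inverse as dictionary. Theorem 4 of [1] gives $\kappa_1=1$, with the vertices of the analysis polytope as atoms, and is the basis for regarding synthesis as the more general model. Other values of $p$ are set aside there as difficult [1, footnote 5]. We ask how much of these two theorems survives between the endpoints.

Throughout,
$$1<p<2,\qquad \frac1p+\frac1q=1,\qquad \theta=\frac1p-\frac12=\frac12-\frac1q .$$
The positive constants $c_p,C_p$ depend only on $p$ and may change from line to line.

### 1.2. What is known about the gap

The $\ell^1$ conversion has been worked out for total variation [2], and the universality of $\ell^1$ synthesis has been used for learning regularizers [3]. Analysis and synthesis sparsity in one and the same frame are known to differ in general [4]. These works do not rule out a good dictionary for $1<p<2$.

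The closest results come from Banach space theory. An analysis norm describes a subspace of $\ell^p$, and a synthesis norm describes a quotient of $\ell^p$. By duality, $\kappa_p$ is the least distortion with which the dual of the analysis space embeds in $L^q$.

Lewis [5] proved that every $N$-dimensional subspace of $L^p$ is within a factor $N^\theta$ of a Euclidean space. It follows that $\kappa_p\le N^\theta$ for every operator.

In the other direction, Figiel, Johnson and Schechtman [6] showed that for $2<r<q$, embedding $\ell^r_N$ in $L^q$ requires distortion of order
$$N^{(1/r-1/q)(1/2-1/r)/\theta};$$
see also [7, section 1.5.1]. The dual of $\ell^r_N$ is a subspace of $L^p$, so the best choice of $r$ gives operators with gap of order $N^{\theta/4}$. This is the largest lower bound we know of in print. It rests on Rosenthal's inequality and the theory of symmetric bases [8, 9].

### 1.3. This paper's contribution

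We raise the exponent $\theta/4$ to $2\theta/3=(2-p)/(3p)$, using an explicit tight frame with $2N$ rows. It is the identity-Hadamard operator from the experiments of [1], with a weight on its second half. We find the order of its gap as a function of the weight, and prove matching upper bounds for two classes of priors. For fixed $p$ and $N$ a power of two, the results are as follows.

| Analysis prior | Order of the gap |
|---|---|
| Identity-Hadamard, equal weights | $N^{\theta/2}$ |
| Identity-Hadamard, weight $N^{-\theta/3}$ | $N^{2\theta/3}$ |
| Worst prior invariant under sign changes | $N^{\theta/2}$ |
| Worst prior invariant under dyadic translations and Walsh modulations | $N^{2\theta/3}$ |

The lower bound in the third row is a routine use of the classical method. The matching upper bound shows that sign-invariant examples, which include those of [6], cannot go further. We pass this limit by replacing random sparse signals with random Dirac combs, which are sparse in both bases. Combs violate Rosenthal's inequality, and our main technical result is that one additional Fourier term repairs it.

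Without an invariance assumption, we do not determine the worst exponent. It lies between $2\theta/3$ and $\theta$.

Section 2 constructs dictionaries for the two invariant classes. Section 3 treats the identity-Hadamard operator and draws the consequences, and section 4 concludes. The moment inequality is proved in the appendices.

## 2. The invariant cases

Write $f=f_{\boldsymbol\Omega}$, and let $f^*(y)=\max\{\langle x,y\rangle:f(x)\le1\}$ be its dual norm. The dual of $g_{\mathbf D}$ is $\|\mathbf D^Ty\|_q$. Hence $f\le g_{\mathbf D}\le Kf$ is equivalent to
$$K^{-1}f^*(y)\le\|\mathbf D^Ty\|_q\le f^*(y)\qquad\text{for all }y. \tag{1}$$

If $d$ is uniform on the unit sphere, then $(\mathbb E|\langle d,y\rangle|^q)^{1/q}$ is a multiple of $\|y\|_2$. Replacing the expectation by a Riemann sum gives, for every $\eta>0$, a dictionary $\mathbf E$ with
$$(1-\eta)\|y\|_2\le\|\mathbf E^Ty\|_q\le\|y\|_2. \tag{2}$$
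Synthesis can therefore imitate the Euclidean norm arbitrarily well, and
$$\kappa_p(\boldsymbol\Omega)\le\frac{\max_{\|x\|_2=1}f(x)}{\min_{\|x\|_2=1}f(x)}. \tag{3}$$

### 2.1. Sign-invariant priors

A prior is *sign-invariant* if $f(x)$ is unchanged when any coordinates of $x$ change sign. For such a prior it suffices to add spikes to the dictionary in (2). The normalization in the proof is Lozanovskii's [10].

**Theorem 1** (sign-invariant case—upper bound). *If $f_{\boldsymbol\Omega}$ is sign-invariant, then $\kappa_p(\boldsymbol\Omega)\le3N^{\theta/2}$.*

**Proof.** Put
$$F(x)=\Big(\sum_i\Big(\sum_j\Omega_{ij}^2x_j^2\Big)^{p/2}\Big)^{1/p}.$$
Averaging $f^p$ over sign changes and using Khintchine's inequality [11] gives $F/\sqrt2\le f\le F$. It therefore suffices to approximate $F$ with distortion arbitrarily close to $2N^{\theta/2}$.

Rescale the coordinates so that $\prod_j|x_j|$ is maximized over $\{F\le1\}$ at the all-ones vector. At this point $F=1$, and all partial derivatives of $F$ equal $1/N$, by Lagrange's condition and Euler's identity.

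The function $F^2$ is concave and homogeneous of degree one in the variables $x_j^2$. The function $F^p$ is convex and homogeneous of degree one in the variables $|x_j|^p$. Comparing each with its tangent plane gives
$$N^{-1/p}\|x\|_p\le F(x)\le N^{-1/2}\|x\|_2. \tag{4}$$
Let $\boldsymbol\Lambda$ be diagonal with entries $F(e_j)$. Superadditivity of the first function and subadditivity of the second give
$$\|\boldsymbol\Lambda x\|_2\le F(x)\le\|\boldsymbol\Lambda x\|_p. \tag{5}$$
By the right-hand inequalities, $F^*(y)$ dominates both $\sqrt N\|y\|_2$ and $\|\boldsymbol\Lambda^{-1}y\|_q$.

Now let $F(x)\le1$ and $S=\{j:|x_j|>N^{1/(2p)}\}$. By (4), $\|x\|_p^p\le N$. Hence $|S|\le\sqrt N$ and $\|x_{S^c}\|_2^2\le N^{1+\theta}$. By Hölder's inequality and (5), $\|\boldsymbol\Lambda x_S\|_p\le|S|^\theta\le N^{\theta/2}$. Consequently
$$F^*(y)\le N^{\theta/2}\big(\sqrt N\|y\|_2+\|\boldsymbol\Lambda^{-1}y\|_q\big).$$
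The dictionary $2^{-1/q}[\sqrt N\,\mathbf E\ \ \boldsymbol\Lambda^{-1}]$ thus satisfies (1) for $F$, with $K=2N^{\theta/2}/(1-\eta)$. □

### 2.2. Time-frequency-invariant priors

Let $N=2^n$, and index the coordinates by $V=\mathbb F_2^n$. For $z=(a,b)\in V^2$ define
$$(\mathbf W_zx)(v)=(-1)^{b\cdot v}x(v+a).$$
This is a dyadic translation followed by a Walsh modulation. A prior is *time-frequency-invariant* if $f(\mathbf W_zx)=f(x)$ for all $z$ and $x$.

Here we use the shifts of a signal that minimizes $f$ on the unit sphere, which is a principal signal in the terminology of [1]. The proof combines two standard devices of time-frequency analysis: the change-of-window formula [12] and the boundedness of twisted convolution on $L^p$ for $1\le p\le2$ [13].

**Theorem 2** (time-frequency-invariant case—upper bound). *If $N=2^n$ and $f_{\boldsymbol\Omega}$ is time-frequency-invariant, then $\kappa_p(\boldsymbol\Omega)\le N^{2\theta/3}$.*

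**Proof.** The $N^2$ matrices $\mathbf W_z$ are orthogonal in the trace inner product and have Frobenius norm $\sqrt N$. They satisfy $\mathbf W_z\mathbf W_{z'}=\pm\mathbf W_{z+z'}$ and $\mathbf W_z^T=\pm\mathbf W_z$. For an $N\times N$ matrix put
$$[\mathbf M]_p=\Big(\frac1N\sum_z|\operatorname{tr}(\mathbf W_z^T\mathbf M)|^p\Big)^{1/p}.$$
This norm is invariant under transposition. The norm $[\cdot]_1$ is the $\ell^1$ norm of the coefficients in the basis $\{\mathbf W_z\}$, and $[\cdot]_2$ is the Frobenius norm. Both are submultiplicative on complex matrices. Bilinear Riesz–Thorin interpolation [14] therefore gives
$$[\mathbf M\mathbf M']_p\le[\mathbf M]_p[\mathbf M']_p. \tag{6}$$
Also $[\mathbf M]_p\le N^\theta[\mathbf M]_2$, by Hölder's inequality.

Let $\varphi_i$ be the non-zero rows of $\boldsymbol\Omega$, normalized to unit length and written as columns. Averaging $f(\mathbf W_z^Tx)^p$ over $z$ yields
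$$f(x)^p=\sum_i\alpha_i[x\varphi_i^T]_p^p \tag{7}$$
with weights $\alpha_i>0$. Rescale $\boldsymbol\Omega$ so that $\sum_i\alpha_i=1$. Then $f(x)\le N^\theta\|x\|_2$. Let $\psi$ minimize $f$ on the unit sphere, and put $\tau=f(\psi)$. By (3),
$$\kappa_p\le N^\theta/\tau. \tag{8}$$

Next let $\mathbf D$ have the atoms $N^{-1/q}\mathbf W_z\psi$. The matrix $\mathbf M=N^{-1/q}\sum_z\gamma_z\mathbf W_z$ has $[\mathbf M]_p=\|\gamma\|_p$, so
$$g_{\mathbf D}(x)=\min\{[\mathbf M]_p:\mathbf M\psi=x\}.$$
By (6) and (7), $f(\mathbf M\psi)\le\tau[\mathbf M]_p$. Hence $f\le\tau g_{\mathbf D}$.

Conversely, take $\mathbf M=x\psi^T=(x\varphi_i^T)(\varphi_i\psi^T)$. Then for every $i$,
$$g_{\mathbf D}(x)\le[x\varphi_i^T]_p\,[\psi\varphi_i^T]_p.$$
Raise this to the power $p/2$, average with the weights $\alpha_i$, and apply Cauchy–Schwarz. The result is $g_{\mathbf D}(x)\le\tau f(x)$.

Thus $\kappa_p\le\tau^2$. Together with (8), this gives $\kappa_p^3\le N^{2\theta}$. □

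## 3. The identity-Hadamard case

Let $N=2^n$, and let $\mathbf H$ be the symmetric orthogonal matrix with entries $N^{-1/2}(-1)^{\xi\cdot v}$, for $\xi,v\in V$. We study the tight frames
$$\boldsymbol\Omega_w=\begin{bmatrix}\mathbf I\\ w\mathbf H\end{bmatrix},\qquad f(x)^p=\|x\|_p^p+w^p\|\mathbf Hx\|_p^p .$$
Each $\mathbf W_z$ acts on both $x$ and $\mathbf Hx$ as a signed permutation, so these priors are time-frequency-invariant.

### 3.1. A probabilistic viewpoint

By (1), a good dictionary must correlate strongly with vectors of large dual norm and weakly with vectors of small dual norm. We show that these demands conflict. An atom that correlates strongly with random combs must also correlate strongly with spikes, with Walsh functions, or with noise.

Let $k=2^m\le N$. Choose $a\in\mathbb F_2^n$, $b\in\mathbb F_2^m$ and $A\in\mathbb F_2^{n\times m}$ independently and uniformly, and define the *random comb*
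$$Y=\sum_{t\in\mathbb F_2^m}(-1)^{b\cdot t}e_{a+At}.$$
If $A$ is injective, $Y$ has $k$ non-zero entries, all equal to $\pm1$. In that case $\mathbf HY$ equals $\pm k/\sqrt N$ at the $N/k$ solutions of $A^T\xi=b$, and vanishes elsewhere. Such combs are the familiar extremals of the discrete uncertainty principle [15].

**Claim 1** (moments of a random comb). *Put $\delta=k/N$. For every $d\in\mathbb R^N$,*
$$\big(\mathbb E|\langle Y,d\rangle|^q\big)^{1/q}\le C_p\Big(\delta^{1/2}\|d\|_2+\delta^{1/q}\|d\|_q+k^{1/p}N^{-1/2}\|\mathbf Hd\|_q\Big). \tag{9}$$

The proof is given in appendices A and B.

The first two terms are those of Rosenthal's inequality for a random sparse sign vector. The third cannot be dropped. If $d$ is a $\pm1$ Walsh function, the left side equals $k^{1/p}$, while the first two terms are of order $\sqrt k$.

### 3.2. The size of the gap

**Theorem 3** (identity-Hadamard case—exact order). *Let $1<p<2$, $N=2^n$ and $N^{-\theta}\le w\le1$. Put*
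$$G=\min\big\{wN^\theta,\ (N^\theta/w)^{1/2}\big\}.$$
*Then $c_pG\le\kappa_p(\boldsymbol\Omega_w)\le2G$.*

**Proof.** We begin with the upper bound. Since $\|\mathbf Hx\|_p\le N^\theta\|x\|_2\le N^\theta\|x\|_p$, we have
$$\|x\|_p\le f(x)\le2wN^\theta\|x\|_p.$$
A multiple of the identity dictionary therefore gives $\kappa_p\le2wN^\theta$.

The Hausdorff–Young inequality reads $\|x\|_q\le N^{-\theta}\|\mathbf Hx\|_p$. Hence
$$\|x\|_2^2\le\|x\|_p\|x\|_q\le\frac{f(x)^2}{wN^\theta}.$$
Since also $f(x)\le2N^\theta\|x\|_2$, inequality (3) gives $\kappa_p\le2(N^\theta/w)^{1/2}$.

For the lower bound, let $\mathbf D$ be any dictionary satisfying (1), with atoms $d_j$. From the definition of $f$,
$$f^*(y)\le\min\{\|y\|_q,\ w^{-1}\|\mathbf Hy\|_q\}.$$
For a sign vector $\varepsilon$ and a spike $e_v$, this gives
$$f^*(\varepsilon)\le N^{1/q},\qquad f^*(e_v)\le(wN^\theta)^{-1},\qquad f^*(\mathbf He_v)\le N^{-\theta}.$$
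Take $\varepsilon$ uniformly random, so that $\|d\|_2^q\le\mathbb E|\langle\varepsilon,d\rangle|^q$ by Jensen's inequality. The right half of (1) now yields
$$
\begin{aligned}
\sum_j\|d_j\|_2^q&\le\mathbb E\|\mathbf D^T\varepsilon\|_q^q\le N,\\
\sum_j\|d_j\|_q^q&=\sum_v\|\mathbf D^Te_v\|_q^q\le N(wN^\theta)^{-q},\\
\sum_j\|\mathbf Hd_j\|_q^q&=\sum_v\|\mathbf D^T\mathbf He_v\|_q^q\le N^{1-\theta q}.
\end{aligned}\tag{10}
$$

Let $k$ be the power of two with
$$k^{2\theta}\le wN^\theta<(2k)^{2\theta}.$$
Then $1\le k\le\sqrt N$. Apply (9) to each atom and take the $\ell^q$ norm over $j$. By Minkowski's inequality and (10),
$$\big(\mathbb E\|\mathbf D^TY\|_q^q\big)^{1/q}\le C_pk^{1/q}\Big(\delta^\theta+\frac1{wN^\theta}+\delta^{2\theta}\Big)\le\frac{C_pk^{1/q}}{G}. \tag{11}$$
The last step uses $\delta^{2\theta}\le\delta^\theta\le(w/N^\theta)^{1/2}$.

The matrix $A$ is injective with probability at least $1-(k-1)/N\ge1/2$. On this event $\|Y\|_p=k^{1/p}$ and
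$$w\|\mathbf HY\|_p=wN^\theta k^{1/q}\le2k^{1/p}.$$
Therefore $f^*(Y)\ge\langle Y,Y\rangle/f(Y)\ge k^{1/q}/3$. By the left half of (1), the left side of (11) is at least $k^{1/q}/(6K)$. Hence $K\ge c_pG$. □

### 3.3. Consequences of the gap formula

*3.3.1. The operator of the original experiments.* Up to scaling, the operator used in [1, section 4.1] is $\boldsymbol\Omega_1$ with $N=128$. By theorem 3, the gap of $\boldsymbol\Omega_1$ grows as $N^{\theta/2}$, and this order is already attained by imitating the Euclidean norm. No dictionary approximates this prior better than the Euclidean norm does, except by a factor depending only on $p$.

*3.3.2. The worst weight.* The two expressions defining $G$ agree at $w=N^{-\theta/3}$. Theorems 2 and 3 then give the main result.

**Corollary 1.** *For $1<p<2$, $N=2^n$ and $w=N^{-\theta/3}$,*
$$c_pN^{(2-p)/(3p)}\le\kappa_p(\boldsymbol\Omega_w)\le N^{(2-p)/(3p)}.$$
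*In particular, the exponent in theorem 2 is optimal.*

Thus, whatever the dictionary, the ratio of the penalties $g_{\mathbf D}^p$ and $f^p$ varies over signals by a factor of at least $c_pN^{(2-p)/3}$.

The proof is unchanged if the sum over atoms is replaced by an integral. In Banach space terms, we obtain an $N$-dimensional quotient of $\ell^q_{2N}$ whose linear embeddings in $L^q$ all have distortion at least $c_pN^{2\theta/3}$.

The lower bound also extends to dimensions that are not powers of two. Take the direct sum of the largest example that fits with an identity matrix, and restrict (1) to vectors supported on the first summand.

*3.3.3. The limit of sign-invariant examples.* Using the classical inequality in place of claim 1 shows that theorem 1 is sharp as well.

**Corollary 2.** *For $1<p<2$ and every $N$, some sign-invariant analysis prior has gap at least $c_pN^{\theta/2}$.*

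**Proof.** Let $k=\lceil\sqrt N\rceil$ and
$$f(x)^p=\|x\|_p^p+k^{\theta p}\,\mathbb E|\langle\varepsilon,x\rangle|^p.$$
This is a sign-invariant analysis prior with $N+2^N$ rows. It satisfies $f^*(y)\le\|y\|_q$ and $f^*(e_j)\le k^{-\theta}$.

Let $Y$ have $k$ entries $\pm1$, with uniformly random support and signs. Then $f(Y)\le2k^{1/p}$, so $f^*(Y)\ge k^{1/q}/2$. For this $Y$, inequality (9) holds without its third term ([9]; see [7, equation (14)]). The computation in (10) and (11) gives
$$K^{-1}\le C_p\big((k/N)^\theta+k^{-\theta}\big)\le C_pN^{-\theta/2}.\qquad\square$$

## 4. Conclusions: the generality of synthesis revisited

Within $1\le p\le2$, the synthesis model contains the analysis model in every dimension only at the two endpoints treated in [1]. For each fixed $p$ in between, a tight frame of redundancy two is polynomially far from every synthesis prior. The exponent of our example tends to $1/3$ as $p$ decreases to $1$, although there is no gap at $p=1$ itself. This is possible because the constant $c_p$ degenerates in that limit.

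Our results compare the priors on worst-case signals. They do not say which estimator has the smaller error on a given class of data. It also remains open whether the bound $N^{2\theta/3}$ holds, up to constants, without the invariance assumed in theorem 2.

## Appendix A. Even moments of a random comb

Give each point of $V$ the mass $\delta=k/N$, and each frequency the mass $1/k$. For a real function $h$ on $V$, the Fourier transform and its inverse are
$$\hat h(\xi)=\delta\sum_vh(v)(-1)^{\xi\cdot v},\qquad h(v)=\frac1k\sum_\xi\hat h(\xi)(-1)^{\xi\cdot v}.$$
We write $\|\cdot\|_{L^r}$ for norms with respect to these measures. Then
$$\|h\|_{L^2}=\|\hat h\|_{L^2},\qquad\|\hat h\|_{L^\infty}\le\|h\|_{L^1},\qquad\|h\|_{L^\infty}\le\|\hat h\|_{L^1}. \tag{A.1}$$
Put $Z(h)=\langle Y,h\rangle$. Averaging first over $b$ and then over $a$ gives
$$\mathbb EZ(h)^2=\|h\|_{L^2}^2. \tag{A.2}$$

We expand the higher moments over binary linear codes, as is done for stabilizer states [16]. Let $\mathcal C\subseteq\mathbb F_2^I$ be a linear code of dimension $r$ on a finite index set $I$. A *basis* is a set $B\subseteq I$ such that restriction to $B$ is a bijection from $\mathcal C$ onto $\mathbb F_2^B$. The complement of a basis of $\mathcal C$ is a basis of the dual code $\mathcal C^\perp$. We write $\mathcal C^n$ for the set of matrices with $n$ rows, all in $\mathcal C$, and $X_i\in V$ for the columns of such a matrix $X$.

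The first lemma is a finite form of the rank-one Brascamp–Lieb inequality; compare [17].

**Lemma 1.** *Let $\beta=\sum_B\mu_B\mathbf 1_B$ be a convex combination of indicators of bases, with all $\beta_i>0$. Then*
$$\delta^r\sum_{X\in\mathcal C^n}\prod_{i\in I}|h(X_i)|\le\prod_{i\in I}\|h\|_{L^{1/\beta_i}}.$$
*The same holds on the frequency side, with $1/k$ in place of $\delta$.*

**Proof.** Write the summand as
$$\prod_B\Big(\prod_{i\in B}|h(X_i)|^{1/\beta_i}\Big)^{\mu_B}$$
and apply Hölder's inequality. For each basis $B$, the columns $(X_i)_{i\in B}$ range bijectively over $V^r$. The sum belonging to $B$, with its factor $\delta^r$, therefore equals $\prod_{i\in B}\int|h|^{1/\beta_i}$. Multiplying these with the exponents $\mu_B$ gives the result. □

The second lemma selects the exponents. It uses the minimum-norm base of Fujishige [18].

**Lemma 2.** *Let $\mathcal C\subseteq\mathbb F_2^Q$ contain the all-ones word and only words of even weight. There is a convex combination $\beta=\sum_B\mu_B\mathbf 1_B$ of indicators of bases such that*

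1. *$1/Q\le\beta_i\le1-1/Q$ for all $i$;*
2. *for $J=\{i:\beta_i\le1/2\}$, every basis with $\mu_B>0$ satisfies $|B\cap J|=\dim(\mathcal C|_J)$.*

**Proof.** Choose the convex combination $\beta$ of least Euclidean norm, and put $J_c=\{i:\beta_i\le c\}$. We first show that
$$|B\cap J_c|=\dim(\mathcal C|_{J_c})\qquad\text{for all }c\text{ and all }B\text{ with }\mu_B>0. \tag{A.3}$$

Regard the coordinates as linear functionals on $\mathcal C$. If (A.3) fails, some $i\in J_c$ lies outside the span of $B\cap J_c$. Its expansion in $B$ involves some $j\in B\setminus J_c$, so exchanging $j$ for $i$ gives another basis. Moving a small weight from $B$ to this basis moves $\beta$ in the direction $e_i-e_j$. Since $\beta_i<\beta_j$, this decreases the norm, a contradiction. This proves (A.3), and with it the second assertion.

By (A.3), the sum of $\beta$ over each $J_c$ is an integer. So is its sum over each level set $\{i:\beta_i=c\}$. Every value of $\beta$ is therefore a fraction with denominator at most $Q$, and it remains to exclude $0$ and $1$.

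If $0$ occurs, (A.3) says that all words vanish on $J_0$. This contradicts the presence of the all-ones word.

Suppose $1$ occurs, with level set $E$. Every basis in use contains $E$. By (A.3), restricting $\mathcal C$ to the complement of $E$ lowers its dimension by $|E|$. Hence $\mathcal C$ contains every word supported on $E$, including one of weight one. This is again a contradiction. □

**Lemma 3.** *For every even $Q\ge2$ there is a constant $C_Q$, depending only on $Q$, such that*
$$\mathbb EZ(h)^Q\le C_Q\max\big\{\|h\|_{L^2},\|h\|_{L^Q},\|\hat h\|_{L^Q}\big\}^Q.$$

**Proof.** Denote the maximum by $M$. By (A.1) and Hölder's inequality, the $L^s$ norms of $h$ and $\hat h$ are at most $M$ for all $2\le s\le Q$.

Expanding the power and averaging over $b$ gives
$$\mathbb EZ(h)^Q=\sum_{t_1+\dots+t_Q=0}\mathbb E\prod_{i=1}^Qh(a+At_i).$$
For a tuple in this sum, let $\mathcal C$ be spanned by the all-ones word and the rows of the $m\times Q$ matrix $(t_1,\dots,t_Q)$. All these generators have even weight, so lemma 2 applies to $\mathcal C$.

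The matrix with columns $a+At_i$ has independent rows, each uniform in $\mathcal C$. It is therefore uniform in $\mathcal C^n$, a set of size $N^r$, where $r=\dim\mathcal C$. At most $|\mathcal C|^m=k^r$ tuples produce a given code. Hence
$$\mathbb EZ(h)^Q\le\sum_{\mathcal C}|I_{\mathcal C}|,\qquad I_{\mathcal C}=\delta^r\sum_{X\in\mathcal C^n}\prod_{i=1}^Qh(X_i),$$
where the first sum runs over codes as in lemma 2. Their number depends only on $Q$, so it suffices to prove $|I_{\mathcal C}|\le M^Q$.

Take $\beta$ and $J$ from lemma 2. Let $\mathcal C_1=\mathcal C|_J$, and let $\mathcal C_2$ consist of the words of $\mathcal C$ vanishing on $J$, viewed as a code on $J^c$. Their dimensions satisfy $r_1+r_2=r$.

For every basis $B$ in use, the second assertion of lemma 2 shows that $B\cap J$ is a basis of $\mathcal C_1$. The set $B\setminus J$ has size $r_2$, and restriction to it is injective on $\mathcal C_2$, so it is a basis of $\mathcal C_2$. It follows that $\beta|_J$ is a convex combination of indicators of bases of $\mathcal C_1$, and $(1-\beta)|_{J^c}$ is such a combination for $\mathcal C_2^\perp$.

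Fix the columns of $X$ in $J$. The remaining columns range over a coset $S+\mathcal C_2^n$. Fourier inversion gives
$$\delta^{r_2}\sum_{X'\in\mathcal C_2^n}\prod_{i\notin J}h(S_i+X'_i)
=k^{-(|J^c|-r_2)}\sum_{\Xi\in(\mathcal C_2^\perp)^n}\prod_{i\notin J}\hat h(\Xi_i)(-1)^{\Xi_i\cdot S_i}.$$
Since $\dim\mathcal C_2^\perp=|J^c|-r_2$, lemma 1 on the frequency side bounds the modulus of this expression, uniformly in $S$. Applying lemma 1 again to the sum over $\mathcal C_1^n$, we obtain
$$|I_{\mathcal C}|\le\prod_{i\in J}\|h\|_{L^{1/\beta_i}}\prod_{i\notin J}\|\hat h\|_{L^{1/(1-\beta_i)}}.$$
All the exponents lie in $[2,Q]$, so $|I_{\mathcal C}|\le M^Q$. □

## Appendix B. Moments of arbitrary order

Since $\hat h=(k/\sqrt N)\mathbf Hh$, claim 1 takes the following form in the notation of appendix A.

**Claim 1** (moments of a random comb). *For every $q>2$ there is a constant $C$, depending only on $q$, such that*
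$$\big(\mathbb E|Z(h)|^q\big)^{1/q}\le C\big(\|h\|_{L^2}+\|h\|_{L^q}+\|\hat h\|_{L^q}\big).$$

**Proof.** We adapt the Marcinkiewicz interpolation argument [14], truncating $h$ and $\hat h$ simultaneously. By homogeneity, assume that the three norms on the right are at most $1$. Fix an even integer $Q>q$.

For $s\ge1$ define $u_s$ and $v_s$ by
$$u_s=h\,\mathbf 1_{\{|h|>s\}},\qquad\hat v_s=\hat h\,\mathbf 1_{\{|\hat h|>s\}},$$
and put $h_s=h-u_s-v_s$. Both $u_s$ and $\hat v_s$ have $L^1$ norm at most $s^{1-q}\le1$ and $L^2$ norm at most $1$. By (A.1), $\hat u_s$ and $v_s$ have norm at most $1$ in both $L^\infty$ and $L^2$, and hence in $L^Q$. Therefore
$$\|h_s\|_{L^2}\le2,\qquad\|h_s\|_{L^Q}\le1+\|h-u_s\|_{L^Q},\qquad\|\hat h_s\|_{L^Q}\le1+\|\hat h-\hat v_s\|_{L^Q}.$$

Apply Markov's inequality, using (A.2) for $u_s+v_s$ and lemma 3 for $h_s$. This gives
$$
\begin{aligned}
\Pr\{|Z(h)|>2s\}\le{}&\frac2{s^2}\Big(\int_{|h|>s}|h|^2+\int_{|\hat h|>s}|\hat h|^2\Big)\\
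&+\frac{C'_Q}{s^Q}\Big(1+\int_{|h|\le s}|h|^Q+\int_{|\hat h|\le s}|\hat h|^Q\Big).
\end{aligned}
$$
Multiply by $s^{q-1}$ and integrate over $s\ge1$. By Fubini's theorem,
$$\int_1^\infty s^{q-3}\Big(\int_{|h|>s}|h|^2\Big)ds\le\frac1{q-2},\qquad\int_1^\infty s^{q-Q-1}\Big(\int_{|h|\le s}|h|^Q\Big)ds\le\frac1{Q-q}.$$
The same bounds hold for $\hat h$, and $\int_1^\infty s^{q-Q-1}ds=1/(Q-q)$. Thus
$$\mathbb E|Z(h)/2|^q\le1+q\int_1^\infty s^{q-1}\Pr\{|Z(h)|>2s\}\,ds$$
is bounded by a constant depending only on $q$. □
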